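# Distributed Load-Side Control under Unknown Sinusoidal Imbalance: A Short Proof of Semi-Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the stability theorem of Z. Wang, Mei, Liu, Low and Yang for load-side frequency control with an adaptive internal model. The setting is theirs: linearized swing dynamics, connected physical and communication graphs, and a power imbalance made of a constant and finitely many unknown sinusoids. For a given imbalance and any bounded set of initial states, sufficiently large damping gains restore the frequency, allocate the constant load optimally and cancel the variation. The parameter estimates converge to their true values if the modeled sinusoids have nonzero amplitudes and distinct frequencies. This condition cannot be dropped, but all the other conclusions hold without it. The original proof relies on a strict Lyapunov function for the nonlinear estimator, whose construction is omitted. We replace that function by one application of Gronwall's inequality.

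**Keywords:** frequency regulation, load-side control, adaptive internal model, semi-global stability.

## 1. Introduction

### 1.1. Background

Controllable loads react quickly, so they are well suited to absorbing fluctuations of renewable generation. Z. Wang et al. (2019), referred to below as [W], proposed a distributed controller for this task. A consensus law shares the predicted imbalance among the areas, and an adaptive internal model in each area cancels the unknown variation. Their main result, Theorem 3 of [W], states that the closed loop converges from a prescribed bounded set when the damping gains are large enough. This paper gives a simpler proof of that result.

### 1.2. Related Work

Earlier work falls into two groups. The first studies the power network through a quadratic energy function. Zhao et al. (2014) treat constant imbalance, and Trip et al. (2016) treat imbalance generated by a known exosystem. We use the same kind of energy. Kim et al. (2020) give a Lyapunov analysis of other internal model controllers, including the case of unknown frequencies.

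The second group concerns adaptive internal models. Their combination with high-gain feedback appears in Serrani et al. (2001) and Delli Priscoli et al. (2006). The latter also split the estimation error into a Hurwitz block and a scalar equation, as we do. The internal model of [W] comes from Xu et al. (2016) and X. Wang et al. (2017). Exponential stability of the underlying linear error model is classical (Morgan and Narendra, 1977; Anderson, 1977), and we reprove the case we need by a standard compactness argument. Unexcited parameters are studied by Marino and Tomei (2007) and Liu et al. (2009). For the splitting into excited and unexcited subspaces, see Mejia Uzeda and Broucke (2025).

The proof in [W], the only one we know, has four stages:

1. It asserts a strict, time-varying Lyapunov function with a cubic gradient bound for each nonlinear estimator. This is Lemma 2 of [W], whose proof is omitted with a pointer to a similar lemma of X. Wang et al. (2017).
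2. It bounds the nonlinear couplings on a level set.
3. It forms a weighted composite Lyapunov function.
4. It applies an invariance principle, although the error system is time-varying.

### 1.3. Contribution

Our starting point is that every quadratic term of the estimator contains a factor produced by a stable *linear* filter of the frequency deviation. If the deviation has finite energy, so does that factor. The rest of the estimator is then a linear equation with a square-integrable perturbation, and Gronwall's inequality controls it. The contributions are as follows.

- The semi-global convergence theorem is proved without the four stages above. The tools are variation of constants, compactness and Gronwall's inequality. No stability result is quoted from the literature.
- The condition for convergence of the parameters, implicit in [W], is identified. The same proof shows convergence to an equilibrium when that condition fails.

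The model, the controller and the error coordinates are those of [W]. Closing a feedback loop by continuity of a truncated norm is a familiar local small-gain device; see, e.g., Hilborne and Lanzon (2022). As in [W], the required gain depends on the imbalance and is not given in closed form.

### 1.4. Organization

Section 2 states the model and Section 3 the closed-loop equations. Section 4 proves the theorem and compares it with the original statement. Section 5 treats robustness, and Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $\|u\|_t:=(\int_0^t|u|^2)^{1/2}$, and $L_2:=L_2[0,\infty)$.

## 2. Problem Formulation

### 2.1. Model of Power Network

The $n$ areas form a connected graph with incidence matrix $C$. Let $\omega$ be the vector of frequency deviations and $\tilde\theta=C^T\theta\in\operatorname{Im}C^T$ the vector of angle differences. Then

$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=\overline P^{in}+q(t)-P^l-D\omega-CB\tilde\theta. \tag{1}
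$$

Here $M$, $D$, $B$ are positive diagonal matrices, $P^l$ is the controllable load, and $\overline P^{in}$ is a known constant. The communication graph is undirected and connected, with Laplacian $L$.

The optimal load control (OLC) problem is to minimize $\sum_j\frac12\beta_j(P_j^l)^2$ subject to $\sum_jP^l_j=\sum_j\overline P^{in}_j$. The weights $\beta_j$ are positive, and $\beta:=\operatorname{diag}(\beta_j)$.

### 2.2. Model of Power Imbalance

The unknown variation in area $j$ is

$$
q_j(t)=q_{j0}+\sum_{k=1}^{s_j}q_{jk}\sin(a_{jk}t+\phi_{jk}),\qquad a_{jk}>0. \tag{2}
$$

As in Theorem 3 of [W], no residual disturbance is present. We call $q_j$ *fully exciting* if $q_{j1},\dots,q_{js_j}$ are nonzero and the $a_{jk}$ are distinct. This property is not assumed unless stated.

### 2.3. Equivalent Transformation of Disturbance Model

We omit the index $j$ whenever a single area is considered. For $\zeta\in\mathbb R^{2s+1}$ and $\alpha\in\mathbb R^s$, define

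$$
\Lambda(\zeta):=(\zeta_2,\zeta_4,\dots,\zeta_{2s})^T,\qquad A(\alpha)\zeta:=(\zeta_2,\dots,\zeta_{2s+1},\alpha^T\Lambda(\zeta))^T.
$$

From now on $\alpha$ is the true parameter, determined by
$$\tau^{2s+1}-\sum_k\alpha_k\tau^{2k-1}=\tau\prod_k(\tau^2+a_k^2).$$
Choose $R=(r_1,\dots,r_{2s},1)$ such that $\pi(\tau):=\tau^{2s}+r_{2s}\tau^{2s-1}+\dots+r_1$ is Hurwitz, and put $\tilde A(\cdot):=R(I+A(\cdot))$.

The polynomial $(1+\tau)\pi(\tau)$ has no imaginary roots. Hence $(1+\frac{d}{dt})\pi(\frac{d}{dt})f=q$ has a solution $f$ of the form (2), containing exactly the frequencies present in $q$. The vector $\varphi:=(f,\dot f,\dots,f^{(2s)})^T$ satisfies

$$
\dot\varphi=A(\alpha)\varphi,\qquad q=\tilde A(\alpha)\varphi. \tag{3}
$$

Let $\bar a_1,\dots,\bar a_m$ be the distinct positive frequencies present in $q$, so that $m\le s$. The regressor $\psi:=\Lambda(\varphi)=(\dot f,f^{(3)},\dots,f^{(2s-1)})^T$ has the form

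$$
\psi(t)=\sum_{k=1}^m\cos(\bar a_kt+\vartheta_k)\,v_k, \tag{4}
$$

where $v_k$ is a nonzero multiple of $(1,-\bar a_k^2,\dots,(-\bar a_k^2)^{s-1})^T$. Put $S:=\operatorname{span}\{v_1,\dots,v_m\}$. By the Vandermonde determinant, $\dim S=m$. Thus $S=\mathbb R^s$ if and only if $q$ is fully exciting.

## 3. Controller and Closed-loop Dynamics

### 3.1. Controller

Fix $k_\alpha,\gamma>0$ and $G_j=(0,\dots,0,1,\gamma)^T$. The controller of [W] is

$$
\begin{aligned}
P_j^l&=\mu_j/\beta_j+d_j\omega_j+\tilde A_j(\hat\alpha_j)\zeta_j,\\
\dot\mu_j&=-(L\mu)_j+\omega_j/\beta_j,\\
\dot\eta_j&=-\eta_j+\overline P_j^{in}-P^l_j-D_j\omega_j-(CB\tilde\theta)_j,\\
\dot\zeta_j&=A_j(\hat\alpha_j)\zeta_j-G_j(\eta_j+R_j\zeta_j),\\
\dot{\hat\alpha}_j&=-k_\alpha\Lambda_j(\zeta_j)(\eta_j+R_j\zeta_j).
\end{aligned}\tag{5}
$$

Write $d:=\operatorname{diag}(d_j)$ and $\delta:=\min_j(D_j+d_j)$. We always take $\delta>0$.

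### 3.2. Closed-loop Dynamics

Introduce the errors

$$
\hat\eta_j:=\eta_j+R_j\varphi_j-M_j\omega_j,\qquad \tilde\zeta_j:=\zeta_j-\varphi_j,\qquad \tilde\alpha_j:=\hat\alpha_j-\alpha_j,
$$

and the cancellation error $\rho_j:=q_j-\tilde A_j(\hat\alpha_j)\zeta_j$. Set $x_1:=(\tilde\theta,\omega,\mu)$, $\nu_j:=(\hat\eta_j,\tilde\zeta_j,\tilde\alpha_j)$ and $x:=(x_1,\nu)$. The *network* is linear, with input $\rho$:

$$
\begin{aligned}
\dot{\tilde\theta}&=C^T\omega,\\
M\dot\omega&=\overline P^{in}-CB\tilde\theta-\beta^{-1}\mu-(D+d)\omega+\rho,\\
\dot\mu&=-L\mu+\beta^{-1}\omega.
\end{aligned}\tag{6}
$$

In a single area, abbreviate

$$
\chi:=\tilde\zeta_{2s+1},\qquad z:=\Lambda(\tilde\zeta),\qquad \ell:=\hat\eta+M\omega+\sum_{k=1}^{2s}r_k\tilde\zeta_k .
$$

Then $\eta+R\zeta=\chi+\ell$ and $\Lambda(\zeta)=\psi+z$. Also, (1) and (5) give $\dot\eta=-\eta+M\dot\omega-q$. Using (3), we obtain the *estimator*, with input $\omega$ and output $\rho$:

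$$
\dot{\hat\eta}=-\hat\eta-M\omega,\qquad \dot{\tilde\zeta}_k=\tilde\zeta_{k+1}\ \ (k<2s),\qquad \dot{\tilde\zeta}_{2s}=-\ell, \tag{7a}
$$

$$
\dot\chi=-\gamma\chi+(\psi+z)^T\tilde\alpha+\alpha^Tz-\gamma\ell, \tag{7b}
$$

$$
\dot{\tilde\alpha}=-k_\alpha(\psi+z)(\chi+\ell), \tag{7c}
$$

$$
\rho=-\tilde A(\alpha)\tilde\zeta-(\psi+z)^T\tilde\alpha. \tag{7d}
$$

Equations (6)–(7) are system (22) of [W], written out by components. Note that $d$ does not occur in (7).

## 4. Equilibrium Point and Stability

### 4.1. Equilibrium Point

Consider the equations

$$
\omega=0,\qquad L\mu=0,\qquad CB\tilde\theta=\overline P^{in}-\beta^{-1}\mu,\qquad\tilde\theta\in\operatorname{Im}C^T. \tag{8}
$$

The second gives $\mu=\mu_0\mathbf 1$, and summing the third gives $\mu_0=\sum_j\overline P_j^{in}/\sum_j\beta_j^{-1}$. The matrix $CBC^T$ has range $\mathbf 1^\perp$ and kernel $\ker C^T$, so (8) has exactly one solution $x_1^*$. The loads $\mu_0/\beta_j$ are feasible and have equal marginal costs, so they solve OLC.

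Put $x^*:=(x_1^*,0)$ and

$$
\mathcal E:=\{x:\ x_1=x_1^*,\ \hat\eta_j=0,\ \tilde\zeta_j=0,\ \tilde\alpha_j\perp S_j\ \text{ for all }j\}.
$$

Every point of $\mathcal E$ is an equilibrium of (6)–(7). Moreover, $\mathcal E=\{x^*\}$ if and only if all $q_j$ are fully exciting.

The network energy is $V_1:=\frac12(x_1-x_1^*)^T\operatorname{diag}(B,M,I)(x_1-x_1^*)$. Along (6) the cross terms cancel, leaving

$$
\dot V_1=-\omega^T(D+d)\omega-\mu^TL\mu+\omega^T\rho. \tag{9}
$$

### 4.2. Asymptotic Stability

Call $\dot u=F(t)u$ *exponentially stable* if its transition matrix from time $\tau$ to time $t\ge\tau$ has norm at most $ce^{-\epsilon(t-\tau)}$, for some $c,\epsilon>0$. For the forced system $\dot u=F(t)u+g$, variation of constants and Cauchy–Schwarz then give, with a new constant,

$$
|u(t)|^2\le ce^{-\epsilon t}|u(0)|^2+c\int_0^te^{-\epsilon(t-\tau)}|g(\tau)|^2d\tau.
$$

Consequently,

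$$
|u(t)|^2+\|u\|_t^2\le c\,(|u(0)|^2+\|g\|_t^2),\qquad\text{and } u(t)\to0 \text{ if } g\in L_2. \tag{10}
$$

**Lemma 1.** The following linear systems are exponentially stable:

1. the network (6) with $\rho=0$, in the variable $x_1-x_1^*$;
2. the system on $\mathbb R\times S$ given by

$$
\dot\chi=-\gamma\chi+\psi(t)^Tp,\qquad \dot p=-k_\alpha\psi(t)\chi. \tag{11}
$$

*Proof.* Take $W=V_1$ in the first case. In the second, take $W=\chi^2+|p|^2/k_\alpha$, so that $\dot W=-2\gamma\chi^2$, and allow arbitrary phases $\vartheta_k$ in (4). In both cases $W$ is a positive definite quadratic form that does not increase along solutions.

Suppose that $W(1)=W(0)$. In the first case, (9) forces $\omega=0$ and $L\mu=0$ on $[0,1]$. Then (6) reduces to (8), so $x_1=x_1^*$. In the second case, $\chi=0$ on $[0,1]$, so $p$ is constant and $\psi(t)^Tp=0$ there. Sinusoids of distinct positive frequencies are linearly independent on any interval, so $v_k^Tp=0$ for all $k$. As $p\in S$, this gives $p=0$.

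Thus $W(0)=1$ implies $W(1)<1$. The value $W(1)$ depends continuously on the initial state and the phases, which range over a compact set. Its maximum $\kappa$ is therefore less than $1$. A time shift changes only the phases, so $W(t+1)\le\kappa W(t)$ for every $t$. ∎

The next lemma is the only nonlinear estimate needed.

**Lemma 2.** For every $r>0$ there is a constant $K(r)>0$, independent of $d$ and $T$, with the following property. If $\nu$ solves (7) on $[0,T]$ for a continuous input $\omega$, and $\sigma:=|\nu(0)|+\|\omega\|_T\le r$, then

$$
\max_{[0,T]}|\nu|+\|\rho\|_T\le K(r)\,\sigma. \tag{12}
$$

If $\nu$ solves (7) on $[0,\infty)$ and $\omega\in L_2$, then $\hat\eta_j,\tilde\zeta_j,\rho_j\to0$, and $\tilde\alpha_j$ converges to a vector orthogonal to $S_j$.

*Proof.* The areas are decoupled in (7), so it suffices to treat one. The letter $c$ denotes constants that depend only on $r$ and the coefficients of (7).

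Equations (7a) form a linear time-invariant system for $\xi:=(\hat\eta,\tilde\zeta_1,\dots,\tilde\zeta_{2s})$, driven by $\omega$. Its characteristic polynomial $(\tau+1)\pi(\tau)$ is Hurwitz. With $h:=|\xi|+|\omega|$, (10) gives

$$
|z|\le|\xi|\le c\sigma\le c,\qquad |\ell|\le ch,\qquad \|h\|_T\le c\sigma\le c. \tag{13}
$$

Let $\Pi$ be the orthogonal projection onto $S$. Put $p:=\Pi\tilde\alpha$, $b:=\tilde\alpha-p$ and $y:=(\chi,p)$. (In the fully exciting case $b=0$, and all terms involving it disappear.) Since $\psi(t)\in S$, equations (7b)–(7c) say that $y$ solves (11) with the forcing term

$$
g=\begin{pmatrix}z^T(\alpha+p+b)-\gamma\ell\\ -k_\alpha\psi\ell-k_\alpha\Pi z(\chi+\ell)\end{pmatrix},
\qquad\text{while}\qquad \dot b=-k_\alpha(I-\Pi)z(\chi+\ell).
$$

By (13) and the boundedness of $\psi$,

$$
|g|\le ch(1+|y|+|b|),\qquad |\dot b|\le ch(h+|y|). \tag{14}
$$

Let $Y(t):=|y(t)|^2+\|y\|_t^2$. Integrating the second inequality and using Cauchy–Schwarz,

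$$
|b(t)|\le\sigma+c\|h\|_t(\|h\|_t+\|y\|_t)\le c\big(\sigma+\sqrt{Y(t)}\big).
$$

Hence $|g|^2\le ch^2(1+Y)$. Lemma 1, (10) and (13) now give

$$
Y(t)\le c\sigma^2+c\int_0^th(\tau)^2\,Y(\tau)\,d\tau .
$$

By Gronwall's inequality, $Y(t)\le c\sigma^2\exp(c\|h\|_T^2)\le c\sigma^2$. Therefore $|\nu|\le c\sigma\le c$. Since $\psi^T\tilde\alpha=\psi^Tp$, equation (7d) yields $|\rho|\le c(|\xi|+|y|)$, and so $\|\rho\|_T\le c\sigma$. This proves (12).

If $\omega\in L_2$, these bounds hold for all $T$ with one value of $r$. Then (14) shows that $g\in L_2$ and that $\dot b$ is integrable. So $b$ converges, and $\xi,y\to0$ by (10). It follows that $\rho\to0$. ∎

Given any $r,\bar v>0$, let $\Omega:=\{x:\ |\nu|\le r,\ V_1\le\bar v\}$. Every bounded set of states lies in such a set. We use the following gain condition.

**B1:** $\quad D_j+d_j>\bar v+(r+1)K(r+1)$ for every $j$.

Its right-hand side does not depend on $d$, so B1 holds for all sufficiently large gains.

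**Theorem 3.** The closed-loop system (6)–(7) has the following properties.

1. For any $\delta>0$, a trajectory along which $\|\omega\|_T$ stays bounded exists for all $t\ge0$ and converges to a point of $\mathcal E$. Along it, $\rho\to0$.
2. Assume B1. Then every trajectory starting in $\Omega$ has $\|\omega\|_T<1$ for all $T$, and hence converges to a point of $\mathcal E$. The point $x^*$ is Lyapunov stable.

In particular, if B1 holds and all $q_j$ are fully exciting, then $x^*$ is asymptotically stable and attracts every trajectory starting in $\Omega$.

*Proof of Theorem 3.* For the first assertion, Lemma 2 bounds $\nu$ and $\|\rho\|_T$ on the maximal interval of existence. Lemma 1 and (10) then bound $x_1$, so that interval is $[0,\infty)$. Since $\rho\in L_2$, (10) gives $x_1\to x_1^*$. Lemma 2 gives the limits of $\nu$ and $\rho$.

For the second assertion, write $K=K(r+1)$. As long as $\|\omega\|_T\le1$, Lemma 2 gives $\|\rho\|_T\le K(|\nu(0)|+\|\omega\|_T)$. Integrating (9) and using Cauchy–Schwarz, we obtain

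$$
V_1(T)+(\delta-K)\|\omega\|_T^2\ \le\ V_1(0)+K|\nu(0)|\ \le\ \bar v+Kr\ <\ \delta-K. \tag{15}
$$

So $\|\omega\|_T\le1$ implies $\|\omega\|_T<1$. The continuous function $T\mapsto\|\omega\|_T$ starts at $0$, and therefore never reaches $1$.

Finally, $V_1(0)+K|\nu(0)|\to0$ as $x(0)\to x^*$. By (15), $\sup_TV_1(T)$ and $\sup_T\|\omega\|_T$ then tend to $0$, and by (12) so does $\sup_t|\nu(t)|$. This is Lyapunov stability. ∎

**Remark 1 (Excitation).** Under B1, Theorem 3 gives $\omega\to0$ and $P_j^l-q_j\to\mu_0/\beta_j$ on $\Omega$, with no excitation assumption. If some $q_j$ is not fully exciting, $\mathcal E$ contains other equilibria arbitrarily close to $x^*$. Convergence of all nearby trajectories to $x^*$ is then impossible, so full excitation is implicit in the statement of [W].

### 4.3. Relation to the Original Statement

Theorem 3 of [W] is phrased in terms of auxiliary data. Write (7a)–(7c) as $\dot\nu_j=\phi_j(t,\nu_j,\omega_j)$. The data are a level $\tilde c>0$, a constant $c_3\ge1$, and $C^1$ functions $U_j(t,\nu_j)$ lying between positive definite, radially unbounded functions of $\nu_j$. Wherever $\sum_jU_j\le\tilde c$, they satisfy

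$$
\begin{gathered}
\partial_tU_j+\partial_{\nu_j}U_j\,\phi_j(t,\nu_j,0)\le-|\nu_j|^2,\qquad |\partial_{\nu_j}U_j|\le c_3|\nu_j|,\\
|\rho_j|\le c_3|\nu_j|,\qquad |\phi_j(t,\nu_j,\omega_j)-\phi_j(t,\nu_j,0)|\le c_3|\omega_j|.
\end{gathered}\tag{16}
$$

These are (23) and (25)–(27) of [W]. We take them as the meaning of $c_3$, because the printed formula (29) there leaves out the size of $\psi_j$, which the last inequality needs. The initial set $\Omega_{\overline V}$ is contained in $\{V\le\tilde c\}$, where $V:=V_1/(2c_3^2)+\sum_jU_j$. Assumption A1 of [W] requires in particular that $\delta>c_3^6+\frac12$.

The functions $U_j$ are never exhibited in [W], and $c_3$ is only bounded from below. What the theorem asserts is thus that large gains give convergence from any prescribed bounded set, and this is Theorem 3 above. Indeed, on $\Omega_{\overline V}$ we have $V_1\le2c_3^2\tilde c$, and $|\nu|$ is bounded independently of $c_3$. So A1 implies B1 once $c_3$ is large.

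No numerical strength is lost either. If particular data are supplied, the Lyapunov computation of [W] verifies the hypothesis of our first assertion, as follows.

**Corollary 4.** Let $U_j,\tilde c,c_3$ be any data as above, and let $\delta>c_3^6+\frac12$. Then every trajectory with $V(0)\le\tilde c$ converges to $x^*$.

*Proof.* Wherever $\sum_jU_j\le\tilde c$, (9) and (16) give

$$
\dot V\le-|\nu|^2+\Big(c_3^2+\frac1{2c_3}\Big)|\nu||\omega|-\frac{\delta}{2c_3^2}|\omega|^2 .
$$

This quadratic form is negative definite, because $(c_3^3+\frac12)^2\le2c_3^6+\frac12<2\delta$. In particular $\dot V<0$ when $\sum_jU_j=\tilde c$, so $V$ never exceeds $\tilde c$. Integration then bounds $\|\omega\|_T$ and $\|\nu\|_T$. By the first assertion of Theorem 3, $x$ converges to a point of $\mathcal E$. That point is $x^*$, since $\nu\in L_2$. ∎

The corollary serves only to match the constants of [W]. Theorem 3 does not use the functions $U_j$ or their existence.

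## 5. Robustness Analysis

### 5.1. Robustness Against Uncertain Parameter $D_j$

**Corollary 5.** If (5) uses a constant $D_j+\Delta D_j$ in place of $D_j$, Theorem 3 remains true, with $K$ depending also on the $\Delta D_j$.

*Proof.* The only change in (6)–(7) is that $\dot{\hat\eta}=-\hat\eta-(M+\Delta D)\omega$. This alters the input vector of the filter (7a), and hence only the constants in Lemma 2. ∎

### 5.2. Robustness Against Finite-energy Disturbances

**Corollary 6.** Let a continuous residual $w\in L_2$ be added to $q$ in (1). For all $r,\bar v>0$ there is $\delta^*$ such that, when $\delta>\delta^*$, every trajectory with $V_1(0)\le\bar v$ and $|\nu(0)|+\|w\|_{L_2}\le r$ converges to a point of $\mathcal E$.

*Proof.* The residual adds $-w_j$ to $\dot{\hat\eta}_j$ and replaces $\rho$ by $\rho+w$ in (6). The proof of Lemma 2 applies with $\sigma=|\nu(0)|+\|\omega\|_T+\|w\|_T$ and a new function $K$. While $\|\omega\|_T\le1$, (9) gives

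$$
\delta\|\omega\|_T^2\le\bar v+r+(r+1)K(r+1)=:\delta^*.
$$

Hence $\|\omega\|_T$ never reaches $1$. Convergence follows as in the first assertion of Theorem 3, since $\rho+w\in L_2$. ∎

## 6. Conclusion

We have reproved the semi-global stability theorem of [W] from two facts. The estimator turns a frequency deviation of bounded energy into a cancellation error of bounded energy, with a bound independent of the damping gains. Large damping gains, in turn, keep the energy of the frequency deviation below one. The same argument covers missing or repeated frequencies, where the parameter estimates converge but need not reach their true values. Residual disturbances of infinite energy are not treated here.

## References

Anderson, B.D.O., 1977. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control* 22, 83–88.

Delli Priscoli, F., Marconi, L., Isidori, A., 2006. A new approach to adaptive nonlinear regulation. *SIAM J. Control Optim.* 45, 829–855. arXiv:math/0404511.

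Hilborne, P., Lanzon, A., 2022. On local input-output stability of nonlinear feedback systems via local graph separation. *IEEE Control Syst. Lett.* 6, 2894 ff.

Kim, H., Zhu, M., Lian, J., 2020. Distributed robust adaptive frequency control of power systems with dynamic loads. *IEEE Trans. Automat. Control* 65, 4887–4894.

Liu, L., Chen, Z., Huang, J., 2009. Parameter convergence and minimal internal model with an adaptive output regulation problem. *Automatica* 45, 1306–1311.

Marino, R., Tomei, P., 2007. Output regulation for linear minimum phase systems with unknown order exosystem. *IEEE Trans. Automat. Control* 52, 2000–2005.

Mejia Uzeda, E., Broucke, M.E., 2025. On regular regressors in adaptive control. arXiv:2507.06446.

Morgan, A.P., Narendra, K.S., 1977. On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. *SIAM J. Control Optim.* 15, 163–176.

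Serrani, A., Isidori, A., Marconi, L., 2001. Semiglobal nonlinear output regulation with adaptive internal model. *IEEE Trans. Automat. Control* 46, 1178–1194.

Trip, S., Bürger, M., De Persis, C., 2016. An internal model approach to (optimal) frequency regulation in power grids with time-varying voltages. *Automatica* 64, 240–253.

Wang, X., Hong, Y., Yi, P., Ji, H., Kang, Y., 2017. Distributed optimization design of continuous-time multiagent systems with unknown-frequency disturbances. *IEEE Trans. Cybern.* 47, 2058–2066.

[W] Wang, Z., Mei, S., Liu, F., Low, S.H., Yang, P., 2019. Distributed load-side control: Coping with variation of renewable generations. *Automatica* 109, 108556. Numbering refers to the preprint arXiv:1804.04941 (2018).

Xu, D., Wang, X., Chen, Z., 2016. Output regulation of nonlinear output feedback systems with exponential parameter convergence. *Systems Control Lett.* 88, 81–90.

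Zhao, C., Topcu, U., Li, N., Low, S.H., 2014. Design and stability of load-side primary frequency control in power systems. *IEEE Trans. Automat. Control* 59, 1177–1189.
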